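# Correlated Equilibria of Public Goods Games in Directed Networks with Constraints on Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a directed network decide whether to buy a good at price $c\in(0,1)$. Each buyer shares it with $k$ out-neighbors, or with all of them if there are fewer. Deligkas, Gutin, Jones, Neary and Yeo showed that pure Nash equilibria may fail to exist and that the mixed price of stability is $k+1$. We determine how far this bound improves when a mediator makes private, non-binding recommendations. For every $k\ge2$ and every price, the price of stability of correlated equilibria is exactly $k$. For $k=1$ it is $1$ when $c\le 1/2$ and $1+(2c-1)(1-c)/(2c^2)\le 9/8$ otherwise. The same values hold for coarse correlated equilibria. We also show that $k+1$ is a computational barrier for Nash equilibria. For every fixed $k\ge1$ and $c$, approximating the cost of the best mixed Nash equilibrium within any smaller constant is NP-hard.

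## 1 Introduction

Many goods can be shared with only a few people: a subscription allows a fixed number of users, and a car has a fixed number of seats. Everyone would like to be a guest, so a group can easily end up with too many owners, or with members who have no access.

We study the model of Deligkas et al. (2025), in which the players are the vertices of a digraph and each buyer chooses $k$ out-neighbors as guests. A purchase serves at most $k+1$ players, and in equilibrium nobody bears an expected cost above the price. Hence every equilibrium costs at most $k+1$ times the optimum.

Deligkas et al. proved that this trivial bound is tight even for the *best* mixed Nash equilibrium. For digraphs that have a pure equilibrium, they placed the pure price of stability between $k$ and $k+\frac1{k+1}$, and showed that it equals $1$ when $k=1$. They also showed that recognizing these digraphs is NP-complete. This raises the question of whether a solution concept that always exists can do better than $k+1$.

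The natural candidate is *correlated equilibrium* (Aumann 1974). Think of a car-pooling app that privately tells each commuter whether to drive. It cannot pay or compel anyone, so following its advice must be in each commuter's interest.

### Our Contribution

We first show that the factor $k+1$ cannot be avoided when searching for a good Nash equilibrium. For every fixed $k\ge1$ and $c$, it is NP-hard to distinguish digraphs with an almost socially optimal pure equilibrium from digraphs in which all mixed equilibria cost almost $k+1$ times as much (Thm. 1). Thus, unless P = NP, the linear-time algorithm of Deligkas et al. for $k=1$ has the best possible constant approximation ratio.

We then determine the correlated price of stability for all capacities and prices. For $k=1$, correlation lowers the bound from $2$ to at most $9/8$, and the directed triangle is a worst case at every price (Thm. 2). For $k\ge2$ the answer is exactly $k$ (Thm. 5).

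| | mixed Nash (Deligkas et al.) | correlated and coarse correlated |
|---|---|---|
| $k=1$, $c\le 1/2$ | $2$ | $1$ |
| $k=1$, $c>1/2$ | $2$ | $1+\frac{(2c-1)(1-c)}{2c^2}$ |
| $k\ge2$ | $k+1$ | $k$ |

The lower bound for $k\ge2$ uses the out-trees of Deligkas et al. The upper bound is our main technical result: if $k\ge2$ and a digraph on $n$ vertices contains $t$ disjoint stars with $k$ leaves each, then it has a correlated equilibrium of cost at most $c(n-t)$ (Thm. 4). If $c\le 1-1/k$ is rational and the stars are given, such an equilibrium can be computed in polynomial time (Thm. 3). Finally, on individual digraphs a mediator can reduce the best equilibrium cost by a factor approaching $k+1$ (Thm. 6).

### Further Related Work

Public goods on networks were introduced by Bramoullé and Kranton (2007), and sharing constraints by Gerke et al. (2024). Papadimitriou and Peng (2023) studied the complexity of equilibria on digraphs with unconstrained sharing. In undirected best-shot games, Levit et al. (2018) stabilize efficient outcomes with side payments, which our mediator does not have.

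Ashlagi, Monderer and Tennenholtz (2008) introduced the comparison of the best correlated equilibrium with the optimum and with the best Nash equilibrium. Rudov, Sandomirskiy and Yariv (2026) study when correlation improves on Nash equilibria in general games. Conitzer and Sandholm (2008) proved that the best Nash equilibrium of a general game is hard to approximate.

Our upper bound for $k\ge 2$ starts from the duality proofs that correlated equilibria exist (Hart and Schmeidler 1989; Nau and McCardle 1990). There, each choice of dual weights is answered by a product distribution. Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015) made this argument algorithmic. It gives no welfare guarantee by itself, and we obtain one by letting some players react to others.

## 2 Model and preliminaries

An instance consists of a loopless digraph $D$ with a vertex set $V$ of $n$ players, a capacity $k\ge1$ and a price $c\in(0,1)$. Player $i$ either *abstains*, or *buys* and chooses exactly $k_i=\min\{k,d^+(i)\}$ out-neighbors. A player chosen by some buyer is *covered*. A buyer has cost $c$, a covered non-buyer has cost $0$, and an uncovered non-buyer has cost $1$. The cost of a distribution over profiles is the expected sum of the players' costs.

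Throughout, we write $q=1-c$ and $a^+=\max\{a,0\}$. A *star* consists of a *root* and some of its out-neighbors, the *leaves*. It need not be an induced subdigraph.

### Questions of interest

Let $b_k(D)$ be the least number of buyers in a profile that covers every non-buyer. Turning an uncovered non-buyer into a buyer lowers the total cost, so the optimal cost is $c\,b_k(D)\ge cn/(k+1)$.

**Definition 1.** A distribution over pure profiles is a *correlated equilibrium* if no player, after learning only their own strategy in the drawn profile, can lower their conditional expected cost by changing it. It is a *coarse correlated equilibrium* if no player can lower their expected cost by committing to a fixed strategy before the draw.

Every mixed Nash equilibrium is a correlated equilibrium, and every correlated equilibrium is a coarse one. All of them cost at most $cn$. Let $ce_k(D)$ be the least cost of a correlated equilibrium. The *correlated price of stability* is
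$$\mathrm{CPoS}_k(c)=\sup_D\frac{ce_k(D)}{c\,b_k(D)},$$
where the supremum is over all digraphs.

### Fixed choices and duality

In the correlated equilibria that we construct, a player chooses the same guests whenever they buy. These choices form a spanning subdigraph $H$ of $D$ with out-degrees $k_i$. A profile is then a vector $x\in\{0,1\}^V$, where $x_i=1$ means that $i$ buys. Put
$$u_i=\prod_{j\in N_H^-(i)}(1-x_j),\qquad B_i=x_i(u_i-c),\qquad S_i=(1-x_i)(c-u_i).$$
Thus $u_i$ indicates that $i$ is uncovered, and the cost of $i$ is $c-S_i$. A buyer's cost does not depend on their guests. Hence a distribution over such vectors is a correlated equilibrium of the original game if and only if
$$\mathbb E B_i\ge0\quad\text{and}\quad \mathbb E S_i\ge0\qquad\text{for all } i.\tag{1}$$

Given *weights* $\alpha_i\ge0$ and $\beta_i\ge1$, the *score* of $i$ is
$$f_i=\alpha_iB_i+\beta_iS_i=\big((\alpha_i+\beta_i)x_i-\beta_i\big)(u_i-c).$$
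The score of a set of players is the sum of their scores.

**Lemma 1.** *Fix $H$ and $t$. If for all weights some profile has total score at least $ct$, then there is a correlated equilibrium of cost at most $c(n-t)$.*

*Proof.* Consider the linear program that maximizes $\mathbb E\sum_iS_i$ over distributions satisfying (1). It is feasible, since the game with fixed choices has a mixed Nash equilibrium. Give the constraints in (1) the multipliers $\alpha_i$ and $\beta_i-1$. By duality, the optimum equals $\min_{\alpha\ge0,\,\beta\ge1}\max_x\sum_if_i(x)\ge ct$. ∎

## 3 The complexity of efficient Nash equilibria

For odd $m\ge3$, let $R_m$ have vertices $d_j$ for $j\in\mathbb Z_{(k+1)m}$. It has an arc $d_id_j$ whenever $j\equiv i+1\pmod m$ and $j\ne i+1$. All out-degrees equal $k$. This is the tight example of Deligkas et al., who establish the following in the proof of their Theorem 11.

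**Lemma 2** (Deligkas et al. 2025). *In every mixed Nash equilibrium of $R_m$, every player has expected cost $c$.*

We attach to $R_m$ a gadget that removes this inefficiency exactly when a given formula is satisfiable. The gadget must work even though buyers may randomize their choice of guests.

**Theorem 1.** *Fix $k\ge1$, $c\in(0,1)$ and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish between the following cases.*

*(i) Some pure Nash equilibrium costs at most $(1+\varepsilon)cn/(k+1)$.*

*(ii) Every mixed Nash equilibrium costs at least $(1-\varepsilon)cn$.*

*Proof.* Let $\varphi$ be a non-empty 3-SAT formula with three distinct literals per clause. Fix an integer $M$ with $e^{-M/3}<c$. The gadget has an *output* vertex $o$ and $k-1$ *dummy* sinks, together with the following vertices.

- For each variable $a$ there are vertices $a,\bar a,p_a$, with arcs $ap_a$, $\bar ap_a$ and $p_ao$.
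- For each clause there are $M$ sources. Each has arcs to the three literals of the clause and to all the dummies.

In $R_m$, call $d_{m+1}$ and the $k$ out-neighbors of $d_1$ the *targets*. Form $D$ from $R_m$ and $k+1$ copies of the gadget by adding an arc from each output to a different target. If the copies have $n_0$ vertices in total, let $m$ be the least odd integer that is at least $\max\{3,n_0/\varepsilon\}$.

First assume that $\varphi$ is satisfiable. Let each source buy and choose the dummies and one true literal. Let every unchosen literal buy. All false literals buy, so every $p_a$ is covered. Let the outputs and $d_2,\dots,d_m$ buy, and let everyone else abstain.

No buyer is covered. The vertices $d_2,\dots,d_m$ cover all non-buyers of $R_m$ other than the targets, and the outputs cover the targets. So this is a pure Nash equilibrium. It costs at most $c(m+n_0)\le(1+\varepsilon)cn/(k+1)$.

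Now assume that $\varphi$ is unsatisfiable. Consider any mixed Nash equilibrium and any copy of the gadget. Every source buys with probability one and chooses at least one literal. So each clause has a literal for which the probabilities of being chosen by the $M$ sources sum to at least $M/3$. By independence, this literal is uncovered with probability at most $e^{-M/3}<c$, and hence it never buys.

Since $\varphi$ is unsatisfiable, there is a variable $a$ such that neither $a$ nor $\bar a$ ever buys. Then $p_a$ always buys, and $o$ never does. The equilibrium therefore restricts to a mixed Nash equilibrium of $R_m$. By Lemma 2, it costs at least $c(n-n_0)\ge(1-\varepsilon)cn$. ∎

Every equilibrium is within a factor $k+1$ of the best one, so this inapproximability factor is tight.

## 4 The efficiency of correlated equilibria

The cases $k=1$ and $k\ge2$ behave differently, and we treat them in turn.

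### Correlated equilibria when $k=1$

**Theorem 2.** *Let $r=(1-c)/c$. Then $\mathrm{CPoS}_1(c)=1+\frac12r(1-r)^+$, and the same value holds for coarse correlated equilibria. This equals $1$ for $c\le1/2$ and attains its maximum $9/8$ at $c=2/3$.*

*Proof.* Let $\nu$ be the size of a maximum matching of $D$. If all non-buyers are covered, then pairing each with a buyer who chooses them gives a matching. Conversely, the heads of the arcs of a matching can all be covered non-buyers. Hence $b_1(D)=n-\nu$. Choose $H$ so that it contains a maximum matching.

We apply to $H$ the elimination step from Theorem 6 of Deligkas et al. While some remaining vertex has no remaining in-neighbor, let it buy. If its out-neighbor remains, let that vertex abstain. Delete the vertices just assigned.

What is left is a union of disjoint directed cycles, and no deleted buyer covers any of their vertices. Deleted buyers are never covered and deleted non-buyers always are, so all deleted players satisfy (1). Each buyer was incident with at most one remaining arc when it was deleted, and some maximum matching of the remaining digraph uses that arc. Therefore $b_1(D)$ equals the number of deleted buyers plus $\sum_C\lceil |C|/2\rceil$, where $C$ ranges over the remaining cycles.

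On an even cycle, let alternate vertices buy. On a cycle of length $2\ell+1$, number the vertices $0,\dots,2\ell$ along the cycle from a uniformly random starting point. Let $0,2,\dots,2\ell-2$ buy and let the odd vertices abstain. Let vertex $2\ell$ abstain with probability $p=(1-\ell r)^+$ and buy otherwise. Summing over the cycle,
$$\sum_i\mathbb E B_i=\ell q-(1-p)c\ge0,\qquad \sum_i\mathbb E S_i=\ell c-pq\ge0.$$
The second inequality holds because $p>0$ implies $q<c$. By symmetry, (1) holds at each vertex. The cycle costs $c(\ell+1)+pq$, which exceeds $c(\ell+1)$ by the factor
$$1+\frac{pr}{\ell+1}\le1+\tfrac12r(1-r)^+ .$$
This proves the upper bound.

For the lower bound we may assume $c>1/2$. In the directed triangle each player has two strategies, so every coarse correlated equilibrium satisfies (1). The sum $\sum_i(S_i+rB_i)$ equals $-3q$ when there are zero or three buyers. It equals $c-q+rq$ when there are one or two. Hence $\mathbb E\sum_iS_i\le c-q+rq$, and the cost is at least $2c+q(1-r)$. The optimum is $2c$, which gives the claimed ratio. ∎

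### Correlated equilibria when $k\ge2$

Suppose that $D$ contains $t$ vertex-disjoint stars with $k$ leaves each. Fix $H$ by letting every root choose its leaves and letting everyone else choose arbitrarily. Until the end of the proof of Theorem 4, arcs and neighbors refer to $H$. The out-neighbors of a root are exactly its leaves. In particular, all in-neighbors of a root are non-roots.

In view of Lemma 1, we look for a random profile in which each star has expected score at least $c$ and each remaining vertex has non-negative expected score. We begin with a range of prices in which this is simple.

**Theorem 3.** *Fix $k\ge2$ and a rational price $c\le1-1/k$. Given $D$ and $t$ vertex-disjoint stars with $k$ leaves each, a correlated equilibrium of cost at most $c(n-t)$ can be computed in polynomial time.*

*Proof.* Fix weights. If a root $v$ has $\alpha_v\le k-1$, let it buy and let its leaves abstain. Its star scores at least $kc-\alpha_vc\ge c$. Let every other root $v$ buy exactly when it is uncovered. It scores $\beta_vc\ge c$ or $\alpha_vq\ge(k-1)q\ge c$.

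Let each remaining player $i$ buy independently with probability $\beta_i/(\alpha_i+\beta_i)$. Then $\mathbb Ef_i=(\alpha_i+\beta_i)\operatorname{Cov}(x_i,u_i)$. A purchase by $i$ can affect $u_i$ only by stopping the root of $i$ from buying, so this covariance is non-negative. The expected total score is thus at least $ct$.

Each score is a linear combination of boundedly many products of the independent variables $1-x_j$. So the method of conditional expectations finds a profile of total score at least $ct$ in polynomial time.

We now follow Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015). By Farkas' lemma, a set $X$ of profiles supports the desired equilibrium if and only if the following system has no solution $(\alpha,\gamma,\lambda)\ge0$:
$$\sum_i\big(\alpha_iB_i(x)+\gamma_iS_i(x)\big)+\lambda\Big(\sum_iS_i(x)-ct\Big)\le-1\qquad(x\in X).$$
Given $(\alpha,\gamma,\lambda)\ge0$, put $\lambda'=\lambda+\frac1{4n}$ and run the procedure above with weights $\alpha_i/\lambda'$ and $1+\gamma_i/\lambda'$. Since $|\sum_iS_i-ct|\le2n$, the profile it returns makes the left-hand side at least $-1/2$.

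This is a separation oracle that always returns a violated inequality of polynomial size. The ellipsoid method (Grötschel, Lovász and Schrijver 1988) therefore finds, in polynomial time, a set $X$ for which the system is infeasible. A linear program over $X$ then gives the equilibrium. ∎

At higher prices, a root that buys only when uncovered may score less than $c$. Its leaves can make up the difference by abstaining when it buys. However, such reactions can travel around odd cycles and lower the scores of other players.

To prevent this, we let a leaf react only if it already buys unconditionally with probability $q$. Its non-root out-neighbors are then content never to buy. We will also use the inequality of Harris (1960): two bounded, coordinatewise non-decreasing functions of independent random variables have non-negative covariance.

**Theorem 4.** *Let $k\ge2$ and $c\in(0,1)$. If $D$ contains $t$ vertex-disjoint stars with $k$ leaves each, then there is a correlated equilibrium of cost at most $c(n-t)$.*

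*Proof.* Fix weights. We classify each star by the weights of its root $v$.

- **Type 1:** $\alpha_v\le k-1$.
- **Type 2:** $\alpha_v>k-1$ and $\beta_vc^2+\alpha_vq^2\ge c$.

All other stars are *critical*. A critical star has $\alpha_v>1$, $\beta_v\ge1$ and $\beta_vc^2+\alpha_vq^2<c$. Since $c-c^2=cq$, it follows that
$$q<c,\qquad \alpha_v<\frac cq,\qquad 0\le\beta_v-1<\frac{q(2c-1)}{c^2}\le\frac qc.\tag{2}$$
If a critical star has $\alpha_v<1/c$, then $k-1<\alpha_v<2$, and so $k=2$. Hence each critical star has one of the following types. In each case we declare some leaves *special*.

- **Type 3:** $\alpha_v\ge1/c$. One arbitrary leaf is special.
- **Type 4:** $\alpha_v<1/c$, and there is no arc between the two leaves. Both leaves are special.
- **Type 5:** $\alpha_v<1/c$, and the two leaves can be named $z,w$ so that $zw$ is an arc. Only $w$ is special.

All non-roots that are not special are *ordinary*. This includes the vertices outside the stars.

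**The random profile.** Each non-root $i$ has a parameter $\pi_i\in[0,1]$, to be fixed below. Each ordinary vertex and each critical root $j$ draws an independent uniform *seed* $\omega_j\in[0,1]$. A special leaf $w$ with root $v$ uses the seed $\omega_w=\omega_v$. The buyers are determined in three steps.

1. An ordinary vertex $i$ buys if $\omega_i<\pi_i$. A special leaf $w$ buys if $\omega_w<\min\{\pi_w,q\}$.
2. As long as possible, take a special leaf $w$ that does not yet buy, has $\omega_w<\pi_w$, and whose root is covered. Let $w$ buy.
3. A root of Type 1 buys. A root $v$ of Type 2 or 5 buys if $u_v=1$. A root $v$ of Type 3 or 4 buys if $u_v=1$ and $\omega_v\ge q$.

Step 2 is a monotone closure, so its result does not depend on the order of the choices. For a non-root $i$, let $y_i$ indicate that no non-root in-neighbor of $i$ buys. Then $u_i=y_i(1-x_v)$ if $i$ is a leaf with root $v$, and $u_i=y_i$ otherwise. We record three properties.

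**(P1)** *For each non-root $i$ and each root $v$, the variables $y_i$, $u_v$ and $x_v$ are non-decreasing in every seed.*

Indeed, raising a seed can only shrink the set of buyers after Step 2.

**(P2)** *For a critical root $v$, let $\bar u_v$ be the value that $u_v$ would take if the special leaves of $v$ were forbidden to buy. Then $\bar u_v$ is a non-decreasing function of the seeds other than $\omega_v$, and $u_v\le\bar u_v$. Equality holds whenever no special leaf of $v$ buys in Step 1, and in particular when $\omega_v\ge q$.*

The equality holds because a leaf buys in Step 2 only after its root has been covered.

**(P3)** *If $\mathbb Ey_i\ge c$, then $y_i$ is almost surely a function of the seeds other than $\omega_i$.*

Suppose that an in-neighbor $j$ of $i$ buys in Step 2 with positive probability. Then $\pi_j>q$, so $j$ buys in Step 1 with probability $q$. In total $j$ buys with probability greater than $q$, which gives $\mathbb Ey_i<c$, a contradiction. So $y_i$ is almost surely determined by Step 1, and hence by the seeds of the non-root in-neighbors of $i$. None of them uses the seed $\omega_i$, because special leaves of the same star are non-adjacent.

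**The parameters.** For a special leaf $w$ of Type 3 or 4 with root $v$, put
$$g_w=\mathbb Ey_w-c,\qquad \tau_w=\mathbb E\big[(y_w-c)(1-\bar u_v)\big],\qquad h_w=\min\{g_w,\tau_w\}.$$
For every other non-root $i$, put $g_i=h_i=\mathbb Eu_i-c$. These quantities are continuous in $\pi$, since changing $\pi_i$ matters only if $\omega_i$ lies between its old and new values.

As $g_i\ge h_i$, the function $p\mapsto g_i\min\{p,q\}+h_i(p-q)^+$ is concave on $[0,1]$. By Kakutani's fixed point theorem, we can fix $\pi$ so that each $\pi_i$ maximizes this function, with $g_i$ and $h_i$ evaluated at $\pi$. Then
$$\begin{aligned}\pi_i>0&\Rightarrow g_i\ge0, &\qquad \pi_i<q&\Rightarrow g_i\le0,\\ \pi_i>q&\Rightarrow h_i\ge0, & \pi_i<1&\Rightarrow h_i\le0.\end{aligned}\tag{3}$$
Since $u_i\le y_i$, property (P3) applies whenever $\pi_i>0$. The following four claims bound the expected scores.

**Claim 1:** *Every ordinary vertex $i$ has $\mathbb Ef_i\ge(c-\mathbb Eu_i)^+$. In particular, an ordinary leaf with root $v$ has $\mathbb Ef_i\ge(\mathbb Ex_v-q)^+$.*

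**Proof of Claim 1.** If $\pi_i=0$, then $\mathbb Ef_i=\beta_i(c-\mathbb Eu_i)$, and $\mathbb Eu_i\le c$ by (3).

Now let $\pi_i>0$. Then $\mathbb Eu_i\ge c$, so we must show that $\mathbb Ef_i\ge0$. We have
$$\mathbb Ef_i=(\alpha_i+\beta_i)\operatorname{Cov}(x_i,u_i)+\big((\alpha_i+\beta_i)\pi_i-\beta_i\big)g_i .$$
By (P1) and (P3), $u_i$ is non-increasing in $\omega_i$. Also $x_i$ is a non-increasing function of $\omega_i$ alone, so the covariance is non-negative. By (3), the second term is $0$ if $\pi_i<1$, and it is $\alpha_ig_i\ge0$ if $\pi_i=1$.

The last assertion of the claim follows from $u_i\le1-x_v$.

When discussing a critical star with root $v$, we write $U=\mathbb E\bar u_v$. By (P2), a root of Type 3 or 4 has $\mathbb Ex_v=cU$.

**Claim 2:** *Every special leaf $w$ of Type 3 or 4 has $\mathbb Ef_w\ge c^2U$.*

**Proof of Claim 2.** First let $\pi_w<q$, so that $\mathbb Ey_w\le c$. Then $w$ buys exactly when $\omega_v<\pi_w$, and never together with $v$. Hence
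$$f_w=\big((\alpha_w+\beta_w)x_w-\beta_w\big)(y_w-c)+\beta_wy_wx_v .$$
The first term has mean $\beta_w(c-\mathbb Ey_w)$. This is immediate if $\pi_w=0$. If $\pi_w>0$, then $\mathbb Ey_w=c$ and $y_w$ is independent of $x_w$, so both quantities vanish. By (P1) and Harris' inequality, $\mathbb E[y_wx_v]\ge cU\,\mathbb Ey_w$. Therefore
$$\mathbb Ef_w\ge\beta_w\big(c-(1-cU)\,\mathbb Ey_w\big)\ge c^2U .$$

Now let $\pi_w\ge q$. Then $g_w\ge0$, and the pair $(y_w,\bar u_v)$ is independent of $\omega_v$. There are three possibilities.

- If $\omega_v<q$, then $w$ buys and $v$ abstains.
- If $\omega_v\ge q$ and $\bar u_v=1$, then $v$ buys and $w$ abstains.
- If $\omega_v\ge q$ and $\bar u_v=0$, then $v$ abstains, and $w$ buys exactly when $\omega_v<\pi_w$.

Consequently,
$$\mathbb Ef_w=q\alpha_wg_w+\beta_wc^2U+(\pi_w-q)\alpha_w\tau_w-(1-\pi_w)\beta_w\tau_w .$$
If $\pi_w>q$, then $\tau_w\ge h_w\ge0$. If $\pi_w<1$, then $h_w\le0$, so $\tau_w\le0$ or $g_w=0$. When $g_w=0$, Harris' inequality gives $\tau_w\le g_w(1-U)=0$ as well. Thus each of the four terms contributes a non-negative amount, and the second is at least $c^2U$.

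**Claim 3:** *Every star of Type 1, 2, 3 or 4 has expected score at least $c$.*

**Proof of Claim 3.** In Type 1, the root scores at least $-(k-1)c$. By Claim 1, each of the $k$ leaves has expected score at least $c$.

In Type 2, put $p=\mathbb Eu_v=\mathbb Ex_v$. By Claim 1, the expected score is at least
$$\beta_vc(1-p)+\alpha_vqp+(p-q)^+ .$$
This is linear in $p$ on $[0,q]$ and on $[q,1]$. Its values at $0$, $q$ and $1$ are $\beta_vc$, $\beta_vc^2+\alpha_vq^2$ and $\alpha_vq+c$. All three are at least $c$.

In Types 3 and 4, we split according to whether $\omega_v<q$. By (P2),
$$\mathbb Ef_v\ge q\beta_v(c-U)+c\big(\beta_vc(1-U)+\alpha_vqU\big)=\beta_vK+\alpha_vcqU,$$
where
$$K=c-(q+c^2)U=c(1-U)-q^2U .$$

A star of Type 3 has $\alpha_vc\ge1$. It has one special leaf and, as $k\ge2$, at least one ordinary leaf. By Claims 1 and 2, its expected score is at least
$$\beta_vK+qU+c^2U+(cU-q)^+=c+(\beta_v-1)K+(cU-q)^+ .$$
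This suffices if $K\ge0$. Otherwise, note that $1/c\le\alpha_v<c/q$ gives $q/c<c$. Using (2) and $K\ge c-U$, we obtain
$$(\beta_v-1)K\ge\frac qc(c-U)\ge q-cU,$$
which again suffices.

A star of Type 4 has $\alpha_v>1$ and two special leaves. Its expected score is at least
$$\beta_vK+cqU+2c^2U=c+(\beta_v-1)K+(2c-1)U .$$
By (2) and $K\ge-q^2U$, we have $(\beta_v-1)K\ge-(2c-1)\frac{q^3}{c^2}U\ge-(2c-1)U$. This completes the proof of Claim 3.

**Claim 4:** *In a star of Type 5, the action of the root can be modified, keeping all other actions fixed, so that the star has expected score at least $c$.*

**Proof of Claim 4.** The root will never abstain while uncovered, so $S_v\ge0$ throughout. We may therefore bound its score from below by evaluating it with $\beta_v=1$. Define the events
$$\mathcal T=\{q\le\omega_v<\pi_w\},\qquad \mathcal A=\{\omega_v\ge\max\{q,\pi_w\}\},$$
and note that $\Pr(\mathcal T)+\Pr(\mathcal A)=c$. Put
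$$s=c-\mathbb E\big[y_w(1-\bar u_v)\big],\qquad s'=(c-\mathbb Eu_z)^+ .$$

We first bound the scores before the modification. Claim 1 gives $\mathbb Ef_z\ge s'$. Since $\alpha_v>1$, we have $f_v\ge c(1-u_v)+qu_v$, and so $\mathbb Ef_v\ge c-(2c-1)U$.

Next consider $w$. The variable $y_w$ does not depend on $\omega_v$. This follows from (P3) if $\pi_w>0$, and if $\pi_w=0$ then no action depends on $\omega_v$. So $u_w=y_w(1-u_v)$ is non-increasing in $\omega_v$. By (P2), it equals $y_w(1-\bar u_v)$ unless $w$ buys in Step 1 and $\bar u_v=1$. Hence
$$-s\le g_w\le-s+qU .$$
We condition on each of the following events that has positive probability.

- Suppose $\omega_v<\min\{\pi_w,q\}$. Then $w$ buys, and the conditional mean of $u_w$ is at least $\mathbb Eu_w\ge c$. So the conditional mean of $f_w$ is non-negative.
- Suppose $\mathcal T$ holds. Then $g_w\ge0$, so $s\le qU\le cU$. The conditional mean of $f_w$ is $\beta_wcU+\alpha_w(cU-s)\ge cU$.
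- Suppose $\omega_v\ge\pi_w$. Then $g_w\le0$, so $s\ge0$. The conditional mean of $f_w$ is $\beta_ws\ge s$.

It follows that $\mathbb Ef_w\ge\Pr(\mathcal T)\,cU+\Pr(\mathcal A)\,s$.

We now modify the profile by letting $v$ also buy on the event $\mathcal A\cap\{u_z=u_w=1\}$. On this event $v$ was a covered non-buyer and $w$ abstains. The leaf $z$ abstains as well, because $zw$ is an arc and $u_w=1$. So the modification raises each of $f_z$ and $f_w$ by at least $1$. It changes $f_v$ from $c$ to $-\alpha_vc>-1$. The star therefore gains at least $2-c-1=q$ on this event.

To bound the probability of the event, assume $\Pr(\mathcal A)>0$. All values of $\omega_v$ in $\mathcal A$ give the same profile. Raising $\omega_v$ to such a value cannot decrease $y_z$, and it changes $u_v$ only if originally $\omega_v<q$ and $\bar u_v=1$. Hence, in the unmodified profile,
$$\Pr(u_z=1\mid\mathcal A)\ge\mathbb Eu_z-qU\ge c-s'-qU,\qquad \Pr(u_w=1\mid\mathcal A)=c-s .$$
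Given $\mathcal A$, both events lie inside $\{\bar u_v=0\}$, which has conditional probability $1-U$. This implies $s\ge U-q$, and also
$$\Pr(u_z=u_w=1\mid\mathcal A)\ge2c-1+cU-s-s' .$$

Adding up, and discarding the non-negative term $(1-q\Pr(\mathcal A))s'$, the modified star has expected score at least
$$c-(2c-1)U+\Pr(\mathcal T)\,cU+\Pr(\mathcal A)\big(cs+q(2c-1+cU)\big).\tag{4}$$
Let $\kappa=(2c-1)/c$, and note that $\kappa\le c$. Consider
$$\psi(U)=c(U-q)^++q(2c-1+cU)-\kappa U .$$
It satisfies $\psi(0)=q(2c-1)>0$ and $\psi(q)=q^4/c>0$. It is linear on $[0,q]$ and non-decreasing on $[q,1]$, so it is positive on $[0,1]$.

If $\Pr(\mathcal A)>0$, then $s\ge(U-q)^+$, so the coefficient of $\Pr(\mathcal A)$ in (4) is at least $\kappa U$. The same is true of the coefficient of $\Pr(\mathcal T)$. Thus (4) is at least $c-(2c-1)U+c\kappa U=c$. This completes the proof of Claim 4.

Changing the action of a root affects only the scores in its own star. So all the modifications in Claim 4 can be made simultaneously. Each star then has expected score at least $c$, and by Claim 1 each remaining vertex has non-negative expected score. Some profile therefore has total score at least $ct$, and Lemma 1 completes the proof. ∎

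The directed triangle with $c>1/2$ shows that Theorem 4 fails for $k=1$. We can now determine the price of stability.

**Theorem 5.** *For every $k\ge2$ and $c\in(0,1)$, we have $\mathrm{CPoS}_k(c)=k$. The same value holds for coarse correlated equilibria.*

*Proof.* Take a profile with $b_k(D)$ buyers that covers all non-buyers. Assign each non-buyer to one buyer who chooses them. This partitions $V$ into $b_k(D)$ parts of size at most $k+1$. If $t$ parts have size exactly $k+1$, then $n\le k\,b_k(D)+t$. These $t$ parts are disjoint stars with $k$ leaves, so Theorem 4 gives
$$ce_k(D)\le c(n-t)\le k\cdot c\,b_k(D).$$

For the lower bound we use the example that Deligkas et al. give for pure equilibria. It is the complete $k$-ary out-tree with levels $0,\dots,2h$. In a coarse correlated equilibrium, a player who is never covered must always buy, and a player who is always covered must always abstain. By induction on the level, the buyers are exactly the vertices on even levels.

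If $L$ vertices lie on odd levels, this gives $kL+1$ buyers. On the other hand, the root and the odd levels cover everyone else, so $b_k(D)\le L+1$. The ratio $(kL+1)/(L+1)$ tends to $k$ as $h$ grows. ∎

### The value of a mediator

The worst cases for mixed and for correlated equilibria are different digraphs. On the former, a mediator removes almost all of the inefficiency.

**Theorem 6.** *Fix $k\ge1$ and $c\in(0,1)$. The supremum over $D$ of the ratio between the least cost of a mixed Nash equilibrium and $ce_k(D)$ is $k+1$.*

*Proof.* Both costs lie between $cn/(k+1)$ and $cn$, which gives the upper bound.

In $R_m$, draw $j$ uniformly and let $d_{j+1},\dots,d_{j+m+1}$ buy. Every non-buyer is covered, so $S_i\ge0$ for all $i$. The only covered buyers are $d_{j+1}$ and $d_{j+2}$, so $\sum_iB_i=(m-1)q-2c$. By symmetry, (1) holds for all large $m$. This correlated equilibrium costs $c(m+1)$, whereas every mixed Nash equilibrium costs $c(k+1)m$ by Lemma 2. ∎

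## 5 Discussion

For mixed Nash equilibria, $k+1$ is both the price of stability and the threshold of efficient approximation. A mediator lowers the price of stability to $k$ when $k\ge2$ and to at most $9/8$ when $k=1$, with no assumption on the digraph. Allowing coarse correlated equilibria gives no further improvement in the worst case. Our results do not address the conjecture of Deligkas et al. on the pure price of stability, since the equilibria we construct need not be pure.

Two algorithmic questions remain for $k\ge2$. For $c>1-1/k$ our proof uses a fixed point, and we do not know whether Theorem 3 extends to these prices. Also, Theorem 3 takes the stars as input, whereas Theorem 5 obtains them from a social optimum. We do not know whether a correlated equilibrium within a factor $k$ of the optimum can be computed in polynomial time from the digraph alone.

## References

Ashlagi, I.; Monderer, D.; and Tennenholtz, M. 2008. On the value of correlation. *Journal of Artificial Intelligence Research*, 33: 575–613.

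Aumann, R. J. 1974. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1(1): 67–96.

Bramoullé, Y.; and Kranton, R. 2007. Public goods in networks. *Journal of Economic Theory*, 135(1): 478–494.

Conitzer, V.; and Sandholm, T. 2008. New complexity results about Nash equilibria. *Games and Economic Behavior*, 63(2): 621–641.

Deligkas, A.; Gutin, G.; Jones, M.; Neary, P. R.; and Yeo, A. 2025. Public goods games in directed networks with constraints on sharing. arXiv:2511.11475. Conference version in *Proceedings of AAAI 2026*.

Gerke, S.; Gutin, G.; Hwang, S.-H.; and Neary, P. R. 2024. Public goods in networks with constraints on sharing. *Journal of Economic Theory*, 219: 105844.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56(1): 13–20.

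Hart, S.; and Schmeidler, D. 1989. Existence of correlated equilibria. *Mathematics of Operations Research*, 14(1): 18–25.

Jiang, A. X.; and Leyton-Brown, K. 2015. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 91: 347–359.

Levit, V.; Komarovsky, Z.; Grinshpoun, T.; and Meisels, A. 2018. Incentive-based search for efficient equilibria of the public goods game. *Artificial Intelligence*, 262: 142–162.

Nau, R. F.; and McCardle, K. F. 1990. Coherent behavior in noncooperative games. *Journal of Economic Theory*, 50(2): 424–444.

Papadimitriou, C.; and Peng, B. 2023. Public goods games in directed networks. *Games and Economic Behavior*, 139: 161–179.

Papadimitriou, C. H.; and Roughgarden, T. 2008. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3): Article 14.

Rudov, K.; Sandomirskiy, F.; and Yariv, L. 2026. Extreme equilibria: The benefits of correlation. arXiv:2604.27258.
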